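# CONVEX DUALITY FOR THE DISTRIBUTION OF WEALTH UNDER UNBOUNDED PORTFOLIO CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask which distributions terminal wealth can match or stochastically exceed when portfolio proportions must lie in a closed, convex set $K$ containing the origin. The market is an Itô model with random coefficients. The interest rate is bounded below, and both it and the market price of risk have bounded moments of all orders.

If $K$ is unbounded, the cost of any distribution with a finite moment of some order $p>1$ is the supremum of its prices in the auxiliary complete markets of Cvitanić and Karatzas. This cost is attained if some unbounded direction of $K$ has a positive Sharpe ratio that stays away from zero near the horizon. Under that condition and a growth condition, optimal portfolios exist for non-concave utility, rank-dependent utility and cumulative prospect theory, with nonnegative wealth and a constant reference point. Examples show that neither the unboundedness of $K$ nor the condition on the Sharpe ratio can be omitted.

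*Key words and phrases.* Portfolio constraints, incomplete markets, duality, quantile formulation, cost-efficiency, prospect theory, Baire category.

## 1. Introduction and summary

This paper treats constrained portfolio choice for an agent whose preferences depend only on the distribution of terminal wealth. The agent need not be risk-averse, and need not maximize an expectation.

For concave expected utility, Cvitanić and Karatzas (1992), hereafter CK, embedded the constrained market in a family of complete markets with state-price densities $H_\lambda$. Their Section 9, completed in Cvitanić and Karatzas (1993), describes the attainable *random variables* through these densities. The later theory [Kramkov and Schachermayer (1999), Larsen and Žitković (2013)] obtains optimizers by taking convex combinations of nearly optimal payoffs. That operation changes distributions, and so it fails for preferences that are not risk-averse. For such preferences one needs a description of the attainable *distributions*.

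In a complete market this is due to Dybvig (1988): a distribution with quantile function $q$ costs $\int_0^1q(u)q_H(1-u)\,du$, where $q_H$ is the quantile function of the state-price density. His formula underlies the quantile method of Jin and Zhou (2008), He and Zhou (2011) and Xia and Zhou (2016). That method needs a single relevant density, as in a complete market, or under cone constraints with deterministic coefficients.

We prove that, under Assumption 2.1 and for unbounded $K$, every distribution with a finite moment of some order $p>1$ costs

$$\sup_\lambda\int_0^1q(u)\,q_{H_\lambda(T)}(1-u)\,du. \tag{1.1}$$

If the Sharpe-ratio condition (P) of Section 2 holds, exactly this capital suffices (Theorem 6.1). If also the interest rate is deterministic and there is an equivalent martingale measure, the cheapest wealth process is unique and has exactly the prescribed terminal distribution (Theorem 7.1).

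Under (P) and a growth condition, we then obtain optimal portfolios for the usual non-concave and behavioural criteria (Theorem 8.3). These are ordinary portfolios in the given filtration. No Markov structure, external randomization or relaxation is used.

The closest earlier work is as follows.

- Jouini and Kallal (2001), for finitely many states, and Bernard and Sturm (2022), for incomplete markets, relate expressions like (1.1) to the cost of a payoff that all *risk-averse* agents prefer to the target. Proposition 4.2 is a version of their result. In general this relaxed cost is smaller than the true one. Our main contribution is to close the gap, and to attain the bound, in Itô markets.
- For non-concave expected utility, Reichlin (2013) treats a given pricing measure. Bichuch and Sturm (2014) reduce existence in incomplete markets to the absence of atoms in a dual optimizer, which they check in particular models.
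- For prospect theory, existence is known in discrete time [Carassus and Rásonyi (2015)], and in complete or specially structured continuous-time models [Rásonyi and Rodrigues (2013), Rásonyi and Rodríguez-Villarreal (2015)]. Chau and Rásonyi (2017), who treat markets with frictions, point out how few frictionless incomplete models have been covered.

It is familiar that large bets near the horizon concavify a utility function, and that portfolio bounds prevent this [see Dai, Kou, Qian and Wan (2022)]. Such bets give only approximations. Our exact result comes from comparing two rates.

In the last $\tau$ units of time, a *fixed* claim earns a risk premium of order $o(\sqrt\tau)$, whereas a *new* bet of fixed size earns one of order $\sqrt\tau$. Consequently, a claim that is less dispersed than the target can be dispersed further at no cost. A Baire category argument, borrowed from the theory of differential inclusions [Cellina (1980), De Lellis and Székelyhidi (2009)], then produces a claim with the target distribution.

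Sections 2–4 contain the model and the relaxed problem, and Section 5 the two estimates. Sections 6 and 7 deal with attainability and uniqueness, and Sections 8 and 9 with optimal portfolios and duality. Examples and limitations follow in Sections 10 and 11. Two standard tools are proved in the Appendix.

## 2. The model

Let $W$ be a Brownian motion in $\mathbb R^d$ on $[0,T]$, with augmented filtration $\{\mathcal F_t\}$. There is a bond with price $P_0(t)=\exp\int_0^tr(v)\,dv$, and there are $d$ stocks with appreciation rates $b(t)$ and invertible volatility matrix $\sigma(t)$. The coefficients are progressively measurable. We put $\theta=\sigma^{-1}(b-r\mathbf 1)$ and denote transposition by $*$.

**2.1 Assumption.** The following hold throughout.

1. $r\ge-\eta$ for a constant $\eta\ge0$.
2. $\sup_{t\le T}E\big(|r(t)|^n+\|\theta(t)\|^n\big)<\infty$ for every $n$.
3. $K\subset\mathbb R^d$ is closed and convex, and $0\in K$.

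**2.2 Definition.** A nonnegative continuous process $X$ is an *admissible wealth process* if

$$dX=rX\,dt+X\pi^*\sigma\,(dW+\theta\,dt)$$

for a progressively measurable, $K$-valued $\pi$ with $\int_0^T\|X\sigma^*\pi\|^2dt<\infty$ a.s. A *claim* is a nonnegative $\mathcal F_T$-measurable random variable. We write $\mathcal C(x)$ for the set of claims $\xi$ such that $\xi\le X(T)$ for some admissible $X$ with $X(0)=x$.

The recession cone $K_\infty=\{e:\ ae\in K\text{ for all }a\ge0\}$ differs from $\{0\}$ exactly when $K$ is unbounded.

**2.3 Condition (P).** There is a progressively measurable, $K_\infty$-valued process $e$ with $\|\sigma^*e\|=1$, whose Sharpe ratio $s=e^*(b-r\mathbf 1)$ satisfies

$$\liminf_{t\uparrow T}s(t)>0\quad\text{a.s.}$$

The lower limit may be random. Condition (P) implies that $K$ is unbounded.

## 3. Auxiliary markets

Let $\delta(\nu)=\sup_{\pi\in K}(-\pi^*\nu)\ge0$. Let $\mathcal D$ be the class of progressively measurable $\lambda$ with $\int_0^T(\|\sigma^{-1}\lambda\|^2+\delta(\lambda))\,dt<\infty$ a.s. As in Section 8 of CK, each $\lambda\in\mathcal D$ defines a complete market whose state-price density solves

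$$dH_\lambda=-H_\lambda\big[(r+\delta(\lambda))\,dt+(\theta+\sigma^{-1}\lambda)^*dW\big],\qquad H_\lambda(0)=1.$$

Let $\mathcal H$ be the set of claims $H$ with $H\le H_\lambda(T)$ for some $\lambda\in\mathcal D$.

**3.1 Proposition.** *The set $\mathcal H$ is convex, and $EH\le e^{\eta T}$ for $H\in\mathcal H$. For admissible $X$ and $\lambda\in\mathcal D$, the process $H_\lambda X$ is a supermartingale. A claim $\xi$ belongs to $\mathcal C(x)$ if and only if $E[H\xi]\le x$ for all $H\in\mathcal H$.*

This is the superhedging theorem of Cvitanić and Karatzas (1993); see also Föllmer and Kramkov (1997). We shall combine it with the following form of the theorem of Fan (1953).

**3.2 Lemma.** *Let $A$ be a convex set with a compact topology. Let $f:A\times\mathcal H\to[0,\infty]$ be convex and lower semicontinuous in its first argument, and concave in its second. Then $\min_A\sup_{\mathcal H}f=\sup_{\mathcal H}\min_Af$.*

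## 4. Distributions and their prices

Let $F$ be a distribution function on $[0,\infty)$, with left-continuous quantile function $q$. The quantile function of a random variable $H$ is denoted by $q_H$.

**4.1 Definition.** $F$ is *attainable from $x$* if $\mathcal C(x)$ contains a claim with distribution $F$. The infimum of such $x$ is the *cost* $c(F)$. The *dual price* of $F$ is

$$\rho(F)=\sup_{H\in\mathcal H}\Pi(q,H),\qquad\text{where}\quad\Pi(q,H)=\int_0^1q(u)\,q_H(1-u)\,du .$$

Thus $\rho(F)$ is the quantity (1.1). Attainability means that some admissible $X$ starting from $x$ has $P[X(T)>k]\ge1-F(k)$ for all $k$.

For a claim $\xi$, set

$$D_\xi(k)=E[\xi\wedge k]-\int_0^1(q(u)\wedge k)\,du,\qquad k\ge0.$$

This is continuous in $k$ and concave in $\xi$. We write $\xi\succeq F$ if $D_\xi\ge0$. Equivalently, $EU(\xi)\ge\int U(q)$ for every nonnegative, nondecreasing, concave $U$.

We use two classical facts [Föllmer and Schied (2016)]. Since the probability space has no atoms, every claim $H$ can be written as $q_H(1-\Upsilon)$ with $\Upsilon$ uniform on $(0,1)$. By the Hardy–Littlewood inequalities,

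$$\Pi(q,H)=E[Hq(\Upsilon)]\le E[H\xi]\qquad\text{whenever }\xi\succeq F. \tag{4.1}$$

In particular $\Pi(q,\cdot)$ is concave, being a minimum of linear functionals.

**4.2 Proposition.** *We have $\rho(F)\le x$ if and only if some $\xi\in\mathcal C(x)$ satisfies $\xi\succeq F$. If this holds and $q\in L^p$ for some $p\in(1,\infty)$, then*

$$\mathcal S(x)=\Big\{\xi\in\mathcal C(x):\ \xi\succeq F,\ E\xi=\int q\Big\}$$

*is a nonempty, convex, weakly compact subset of $L^p$.*

*Proof.* Sufficiency follows from (4.1) and Proposition 3.1.

Suppose that $\rho(F)\le x$ and $q\in L^p$. The claims with $\xi\succeq F$ and $E\xi=\int q$ are dominated by $F$ in the convex order. They therefore form a bounded, closed, convex subset $A$ of $L^p$, which is weakly compact. Each map $\xi\mapsto E[H\xi]$ is convex and lower semicontinuous on $A$, hence weakly lower semicontinuous. Its minimum is $\Pi(q,H)$, by (4.1). Lemma 3.2 and Proposition 3.1 now give the assertions about $\mathcal S(x)$.

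For general $q$, apply this to $q\wedge n$ to get claims $\xi_n\in\mathcal C(x)$. Suitable forward convex combinations of these converge a.s. to some $\xi$ [Delbaen and Schachermayer (1994), Lemma A1.1]. Fatou's lemma gives $\xi\in\mathcal C(x)$. Concavity and bounded convergence give $\xi\succeq F$. □

## 5. Two estimates near the horizon

From now on $\tau=T-t$, limits are taken as $t\uparrow T$, and $o_P$ refers to convergence in probability. Recall that $E[\zeta|\mathcal F_t]\to\zeta$ a.s. and in $L^p$ for $\zeta\in L^p(\mathcal F_T)$, $1\le p<\infty$.

The first estimate bounds the premium that a fixed claim can earn after time $t$.

**5.1 Lemma.** *There are random variables $L_t\in[0,2]$ such that, for all admissible $X$ and all $n\ge2$,*

$$E[L_tX(T)|\mathcal F_t]\le X(t),\qquad\|1-L_t\|_n\le C_n\sqrt\tau. \tag{5.1}$$

*If $\zeta\in L^p$ for some $p>1$, then*

$$\tau^{-1/2}E[(1-L_t)\zeta|\mathcal F_t]\to0 \tag{5.2}$$

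*in probability, and in $L^1$ if $\zeta$ is bounded. If also $\zeta\le X(T)$, then*

$$X(t)\ge E[\zeta|\mathcal F_t]-o_P(\sqrt\tau). \tag{5.3}$$

*Proof.* Let $Y(v)=H_0(v)/H_0(t)$ for $v\ge t$. Let $S$ be its first exit time from $(\frac12,2)$, with $S=\infty$ if there is no exit by time $T$. Put $L_t=Y(T)1_{\{S>T\}}$. Optional sampling for the nonnegative supermartingale $YX$ gives the first part of (5.1).

We have $dY=-Y(r\,dv+\theta^*dW)$. The Burkholder–Davis–Gundy inequality and Assumption 2.1 therefore give $\|1-Y(S\wedge T)\|_n\le C_n\sqrt\tau$. Since $|1-L_t|\le2|1-Y(S\wedge T)|$, the second part of (5.1) follows.

The same bound gives $P[S\le T]\le C\tau$, and so

$$E\big|E[1-L_t|\mathcal F_t]\big|\le2E\int_t^T|r|\,dv+2P[S\le T]\le C\tau.$$

With $m_t=E[\zeta|\mathcal F_t]$, write

$$E[(1-L_t)\zeta|\mathcal F_t]=E[(1-L_t)(\zeta-m_t)|\mathcal F_t]+m_tE[1-L_t|\mathcal F_t].$$

By Hölder's inequality, the first term has $L^1$ norm at most $C\sqrt\tau\,\|\zeta-m_t\|_p=o(\sqrt\tau)$. This proves (5.2), and (5.3) follows from (5.1). □

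The second estimate provides a bet $\Delta_t$ of fixed size, with expected gain $g_t$. Let $c_0$ be the probability that a standard normal variable has modulus at least $2$.

**5.2 Lemma.** *Let $K$ be unbounded and $h>0$. There are random variables $\Delta_t$, and $\mathcal F_t$-measurable variables $g_t$, with*

$$|\Delta_t|\le2h,\qquad|g_t|\le h,\qquad E[\Delta_t|\mathcal F_t]=0,$$

*that have the following properties.*

(i) *Let $m$ be $\mathcal F_t$-measurable. On $\{m>2h\}$, wealth of at least $e^{\eta\tau}(m-g_t)$ at time $t$ can be invested admissibly so as to yield at least $m+\Delta_t$ at time $T$.*

(ii) *$g_t=o_P(1)$ and $E[\Delta_t^2|\mathcal F_t]\ge c_0h^2-o_P(1)$.*

(iii) *Under (P), $g_t\ge(\Lambda-o_P(1))\sqrt\tau$ for a random variable $\Lambda>0$.*

*Proof.* Take a $K_\infty$-valued process $e$ with $\|\sigma^*e\|=1$, using the one in (P) when that condition holds. Its Sharpe ratio satisfies $|s|\le\|\theta\|$. For $v\in[t,T]$ put

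$$M(v)=\tau^{-1/2}\int_t^ve^*\sigma\,dW,\qquad N(v)=\tau^{-1/2}\int_t^vs(a)\,da.$$

Let $R$ be the first time at which $|M+N|=1$, or $T$ if there is none. Define

$$\Gamma=h(M+N)(R),\qquad g_t=E[\Gamma|\mathcal F_t]=hE[N(R)|\mathcal F_t],\qquad\Delta_t=\Gamma-g_t.$$

(i) The process

$$e^{\eta\tau}\,\frac{P_0(v)}{P_0(t)}\,\big[m-g_t+h(M+N)(v\wedge R)\big]$$

is positive and self-financing. Its portfolio is a nonnegative multiple of $e(v)$, so it lies in $K$. The terminal value is at least $m+\Delta_t$. Any extra capital is kept in the bond.

(ii) We have $\|\sup_v|N(v)|\|_2\le C\sqrt\tau$, so $g_t\to0$ in $L^2$. The variable $M(T)$ is standard normal and independent of $\mathcal F_t$. If $|M(T)|\ge2$ and $\sup|N|\le1$, then $|\Gamma|=h$. Hence $E[\Gamma^2|\mathcal F_t]\ge c_0h^2-o_P(1)$, which proves (ii). It also gives

$$\tau^{-1}E[R-t|\mathcal F_t]=E[M(R)^2|\mathcal F_t]\ge c_0-o_P(1).$$

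(iii) Let $s_*=1\wedge\liminf_{v\uparrow T}s(v)$ and $a_t=\frac12E[s_*|\mathcal F_t]$. Then

$$\frac{g_t}{h\sqrt\tau}\ge\frac{a_t}{\tau}E[R-t|\mathcal F_t]-E\Big[\frac1\tau\int_t^T(a_t-s(v))^+dv\,\Big|\,\mathcal F_t\Big].$$

The time average in the last term is bounded in $L^2$. Since $a_t\to s_*/2$ a.s., it vanishes for $t$ near $T$ on almost every path. It therefore tends to zero in $L^1$. We may take $\Lambda=hc_0s_*/2$. □

## 6. Equivalent conditions for attainability

For a distribution $F$ and a capital $x\ge0$, consider the following statements.

(A) *Attainability.* $F$ is attainable from $x$.

(B) *Concave dominance.* Some $\xi\in\mathcal C(x)$ satisfies $\xi\succeq F$.

(C) *Affordability in every auxiliary market.* $\rho(F)\le x$.

(D) *No gain for risk-averse agents.* For every nondecreasing, concave, Lipschitz $U$ on $[0,\infty)$,

$$\int U\,dF\le\sup_{\xi\in\mathcal C(x)}EU(\xi).$$

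**6.1 Theorem.** *Let $F$ have a finite moment of some order $p>1$. Then (B), (C) and (D) are equivalent, and are implied by (A). Moreover:*

(i) *If $K$ is unbounded and $\rho(F)<x$, then (A) holds. Thus $c(F)=\rho(F)$ for unbounded $K$.*

(ii) *Under (P), all four statements are equivalent.*

The main step modifies a claim on an event where its distribution leaves room to do so. The next lemma finds such an event.

**6.2 Lemma.** *Let $F$ be arbitrary. Suppose that $\xi\succeq F$ and that the distribution of $\xi$ is not $F$. Then there are numbers $z>4h>0$ and an event $G\subset\{|\xi-z|<h\}$ such that*

$$D_\xi(k)>8hP(G)>0\qquad\text{for all }k\in I=[z-4h,z+4h]. \tag{6.1}$$

*Proof.* The function $D_\xi$ is nonnegative and vanishes at $0$. It is not identically zero, because its right derivative is $P[\xi>k]-(1-F(k))$. Let $(a,a')$ be a component of $\{D_\xi>0\}$.

Suppose that $P[a<\xi<a']=0$. If $a'<\infty$, then $D_\xi$ is convex on $[a,a']$ and vanishes at both ends. If $a'=\infty$, then $D_\xi$ is nonincreasing on $[a,\infty)$ and vanishes at $a$. Both cases contradict $D_\xi>0$ on $(a,a')$.

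We may therefore choose $z\in(a,a')$ in the support of the distribution of $\xi$. Choose $h$ with $I\subset(a,a')$, and then $G$ of small enough positive probability. □

We record the effect of a modification. Let $\zeta$ be an integrable claim. Let $\zeta'$ agree with $\zeta$ outside an event $A$, and take values in $I$ on $A$. Then, directly,

$$D_{\zeta'}(k)-D_\zeta(k)\ge\begin{cases}0,&k\le z-4h,\\-8hP(A),&k\in I,\\E[\zeta'-\zeta;A],&k\ge z+4h.\end{cases} \tag{6.2}$$

*Proof of Theorem 6.1.* The implications (A) ⇒ (B) ⇒ (D) are clear, and (B) ⇔ (C) is Proposition 4.2.

Suppose that (C) fails. Then $\Pi(q,H)>x$ for some bounded $H=q_H(1-\Upsilon)\in\mathcal H$. Define $U$ by

$$U'(k)=q_H(1-F(k)), \tag{6.3}$$

with $q_H(0)=0$ and $q_H(1)=\operatorname{ess\,sup}H$. This function is nondecreasing, concave and Lipschitz, and $H$ is a supergradient of $U$ at $q(\Upsilon)$. Hence every $\xi\in\mathcal C(x)$ satisfies

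$$EU(\xi)\le\int U\,dF+x-\Pi(q,H),$$

and (D) fails.

It remains to prove (A) in two cases. In *case* (i), $K$ is unbounded and $\rho(F)<x$. In *case* (ii), (P) holds and $\rho(F)\le x$.

**Step 1. Choice of the claim.** The set $\mathcal S(x)$ is nonempty and weakly compact. Its weak topology is metrizable, since $L^p$ is separable and reflexive. The norm is weakly lower semicontinuous, so by Baire's theorem its restriction to $\mathcal S(x)$ has a point of continuity $\xi$. By uniform convexity of $L^p$,

$$\text{every sequence in }\mathcal S(x)\text{ that converges weakly to }\xi\text{ converges in norm.} \tag{6.4}$$

We show that $\xi$ has distribution $F$. Suppose not. Take $z,h,G$ from Lemma 6.2, and $\Delta_t,g_t$ from Lemma 5.2.

**Step 2. The bet can be financed.** In case (ii), let $\zeta=\xi$.

In case (i), choose $\xi^0\in\mathcal S(\rho(F))$ and let $\zeta=(1-\varepsilon)\xi+\varepsilon\xi^0$. Here $\varepsilon>0$ is so small that $D_\zeta>8hP(G)$ on $I$, and that

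$$G'=G\cap\{|\zeta-z|<h\}$$

has probability at least $P(G)/2$. In case (ii), $G'=G$.

Let $X$ be admissible, with $X(0)=x$ and $X(T)\ge\zeta$. In case (i) the claim $\zeta$ costs less than $x$, so we can arrange $X(T)>\zeta$ a.s. Put $m_t=E[\zeta|\mathcal F_t]$. We claim that

$$P\big[X(t)\ge e^{\eta\tau}(m_t-g_t)\big]\to1. \tag{6.5}$$

In case (i) this holds because $X(t)-m_t\to X(T)-\zeta>0$ and $g_t=o_P(1)$. In case (ii), (5.3) and Lemma 5.2(iii) give

$$X(t)-e^{\eta\tau}(m_t-g_t)\ge(\Lambda-o_P(1))\sqrt\tau. \tag{6.6}$$

**Step 3. The perturbation.** Let $G_t\in\mathcal F_t$ be the intersection of the event in (6.5) with

$$\{P[G'|\mathcal F_t]>\tfrac12\}\cap\{|m_t-z|\le2h\}.$$

Then $P(G_t\triangle G')\to0$. Define

$$\zeta_t=(m_t+\Delta_t)1_{G_t}+\zeta1_{G_t^c}.$$

To finance this claim, follow $X$, and on $G_t$ switch at time $t$ to the strategy of Lemma 5.2(i). Thus $\zeta_t\in\mathcal C(x)$.

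On $G_t$ the values of $\zeta_t$ lie in $I$, and $E[\zeta_t-\zeta;G_t]=0$. By (6.2), $\zeta_t\in\mathcal S(x)$ for $t$ near $T$.

**Step 4. The contradiction.** We have

$$\zeta_t-\zeta=(m_t-\zeta)1_{G_t}+\Delta_t1_{G_t}.$$

The first term tends to zero in $L^p$. The second tends to zero weakly, because for integrable $Y$,

$$\big|E[Y\Delta_t1_{G_t}]\big|\le2h\,E\big|Y-E[Y|\mathcal F_t]\big|\to0.$$

On the other hand, $|\Delta_t|\ge\Delta_t^2/2h$. Lemma 5.2(ii) therefore yields

$$\liminf_{t\uparrow T}E|\zeta_t-\zeta|\ge\tfrac14c_0hP(G).$$

In case (ii) this contradicts (6.4). In case (i) the lower bound does not depend on $\varepsilon$, while $\zeta\to\xi$ in $L^p$ as $\varepsilon\downarrow0$. A diagonal sequence then contradicts (6.4). □

**6.3 Remark.** Under (P), Steps 2 and 3 apply to every $\xi\in\mathcal S(x)$ whose distribution is not $F$. By (6.6), we may replace $m_t$ by $m_t+\tau$ in them. This produces a claim $\xi'\in\mathcal C(x)$ with $\xi'\succeq F$ and $E\xi'>\int q$.

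## 7. Uniqueness

Definition 4.1 allows wealth to be discarded. With a deterministic interest rate, this does not happen at the minimal cost.

**7.1 Theorem.** *Assume (P), and suppose that $r$ is deterministic and $H_0P_0$ is a martingale. Let $F$ have a finite moment of some order $p>1$. Then exactly one admissible $X$ satisfies $X(0)=\rho(F)$ and $X(T)\succeq F$. Its terminal value has distribution $F$.*

*Proof.* After discounting we may take $r=0$. Admissible processes are then supermartingales under the equivalent measure with density $H_0(T)$. Let $x=\rho(F)$; the case $x=0$ is trivial. Let $\mathcal T$ be the nonempty convex set of admissible $X$ with $X(0)=x$ and $X(T)\succeq F$.

It suffices to show that every member of $\mathcal T$ has terminal distribution $F$. Indeed, strict convexity of the $L^p$ norm then shows that all members have the same terminal value. If two of them differed at some time, switching from the larger to the smaller and saving the difference would give a member with a larger terminal value.

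Suppose that some member of $\mathcal T$ has a different distribution. Call a level $k\ge0$ *free* if $\inf_{j\ge k}D_{X(T)}(j)>0$ for some $X\in\mathcal T$. By Remark 6.3, some member of $\mathcal T$ has terminal mean greater than $\int q$. All large levels are therefore free.

Let $k_*$ be the infimum of the free levels. By superhedging a countable convex combination of terminal values, we find one $X\in\mathcal T$ such that

$$\inf_{j\ge k}D_{X(T)}(j)>0\qquad\text{for every }k>k_*. \tag{7.1}$$

Note also that $D_\zeta\ge-\int q$ for every claim $\zeta$.

*Suppose that $k_*<x$.* Take $k\in(k_*,x)$. The constant claim $k$ has $D_k\ge0$ on $[0,k]$. By (7.1), $(1-\varepsilon)X(T)+\varepsilon k\succeq F$ for small $\varepsilon>0$. This claim costs less than $x=\rho(F)$, which contradicts Proposition 4.2.

*Suppose that $k_*\ge x$.* The level $k_*$ is not free, since otherwise a slightly smaller level would be free by continuity. In particular $D_{X(T)}(k_*)=0$. Let $Y$ be $X$ stopped when it first reaches $k_*$. Then

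$$X(T)\wedge k_*\le Y(T)\le k_*.$$

If the first inequality were an equality a.s., then $X(T)\ge k_*$ on every path that reaches $k_*$. The supermartingale property would force $X(T)\le k_*$ a.s. But then $D_{X(T)}$ would be nonincreasing beyond $k_*$, contrary to (7.1).

Hence $D_{Y(T)}\ge0$ on $[0,k_*]$, and $D_{Y(T)}>0$ in a neighbourhood of $k_*$. By (7.1), for small $\varepsilon>0$ the process $(1-\varepsilon)X+\varepsilon Y$ belongs to $\mathcal T$ and makes $k_*$ free. This is again a contradiction. □

## 8. Existence of optimal portfolios

Fix $x>0$. Let $\mathcal Q(x)$ be the set of quantile functions with $\Pi(q,H)\le x$ for all $H\in\mathcal H$. We give it the topology of weak convergence of distributions, that is, of almost everywhere convergence of quantile functions.

This set is convex. It is also compact. Indeed, the constraint for $H_0(T)>0$ bounds $q(u)$ for each $u<1$, so Helly's theorem and Fatou's lemma apply. Theorem 6.1 now has the following immediate consequence.

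**8.1 Corollary.** *Assume (P), and let $p>1$ and $0\le M<\infty$. The distributions attainable from $x$ whose $p$th moment is at most $M$ form a weakly compact set. Every upper semicontinuous functional attains its maximum on this set.*

For the standard criteria, no moment constraint is needed. Consider

$$J(q)=\int_0^1v(u,q(u))\,du,\qquad V(x)=\sup\{J(q_{X(T)}):\ X\text{ admissible},\ X(0)=x\}.$$

**8.2 Assumption.** The function $v:(0,1)\times[0,\infty)\to[-\infty,\infty)$ is measurable. It is nondecreasing and upper semicontinuous in its second argument. There are constants $k_1>0$, $\alpha\in(0,1]$, $\beta\in(0,1)$, $\kappa>\alpha/\beta$, and a function $\psi\ge0$, such that:

(a) $\int_0^1v^+(u,k_1)\,du<\infty$.

(b) For a.e. $u$, $v(u,\cdot)$ is finite and continuously differentiable on $[k_1,\infty)$, and there

$$0<\partial_yv(u,y)\le\psi(u)\,y^{\alpha-1}.$$

(c) $\int_0^1\psi(u)(1-u)^{-\kappa}du<\infty$ and $E\big[H_0(T)^{-\beta/(1-\beta)}\big]<\infty$.

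Neither concavity nor continuity is required below $k_1$. The value $-\infty$ can encode bounded floors and value-at-risk constraints. If $r$ and $\theta$ are bounded, the condition on $H_0(T)$ holds for every $\beta<1$.

**8.3 Theorem.** *Under (P) and Assumption 8.2,*

$$V(x)=\max_{q\in\mathcal Q(x)}J(q)<\infty,$$

*and there is an optimal admissible wealth process.*

*Proof.* **Step 1. The relaxed problem.** Apply Hölder's inequality to the constraint $\Pi(q,H_0(T))\le x$. This bounds $\int q^\beta$, so

$$q(u)\le C(1-u)^{-1/\beta},\qquad q\in\mathcal Q(x). \tag{8.1}$$

By Assumption 8.2, the integrands of $J$ then have a common integrable upper bound. Thus $J$ is upper semicontinuous and has a maximizer $q\in\mathcal Q(x)$, with distribution $F$. We have $V(x)\le J(q)<\infty$, and we may assume $J(q)>-\infty$.

It remains to show that $F$ is attainable. If $q$ is bounded, Theorem 6.1 applies. Let $q$ be unbounded.

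Proposition 4.2 gives an admissible $X$ with $X(0)=x$ and $\xi=X(T)\succeq F$. Suppose that $\xi$ does not have distribution $F$. We shall find a better element of $\mathcal Q(x)$.

**Step 2. The gain from a bet.** Take $z,h,G$ from Lemma 6.2. Set $m_t=e^{-\eta\tau}X(t)+g_t$ and

$$G_t=\{P[G|\mathcal F_t]>\tfrac12,\ |m_t-z|\le2h,\ g_t\ge0\}.$$

Then $P(G_t\triangle G)\to0$. On $G_t$, the payoff $B_t=m_t+\Delta_t$ lies in $I$ and can be financed from $X(t)$.

The wealth $X(t)$ is uniformly bounded on $G_t$. Lemma 5.2(iii) and Fatou's lemma therefore give a constant $a>0$ such that

$$E[B_t-X(t);G_t]\ge3a\sqrt\tau\qquad\text{for }t\text{ near }T. \tag{8.2}$$

**Step 3. Trimming the tail.** Enlarge $k_1$ so that $k_1\ge z+4h$. Choose $p\in(1,2]$ with $\alpha+p-1<\beta\kappa$, and let $n=p/(p-1)$. For $\varepsilon>0$ and $k_2>k_1$, define

$$\chi_t(y)=\max_{0\le w\le1}\Big\{w(y-k_2)^+-\varepsilon\sqrt\tau\,(w/\sqrt\tau)^n\Big\},\qquad f_t(y)=y-\chi_t(y).$$

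The function $f_t$ is bounded, nondecreasing and concave, and it is the identity on $[0,k_2]$. Moreover,

$$0\le\chi_t(y)\le C_\varepsilon\sqrt\tau\,y^p. \tag{8.3}$$

By (5.1), (5.2) and the definition of $\chi_t$,

$$\begin{aligned}E[f_t(\xi)-X(t);G_t]&\le E[(1-L_t)(\xi\wedge k_2);G_t]\\&\quad+E[(1-L_t)(\xi-k_2)^+-\chi_t(\xi);G_t]\\&\le o(\sqrt\tau)+\varepsilon C_n^n\sqrt\tau.\end{aligned}$$

Fix $\varepsilon$ with $\varepsilon C_n^n\le a$. Neither $a$ nor $\varepsilon$ depends on $k_2$. Combining with (8.2), we obtain, for each fixed $k_2$,

$$E[B_t-f_t(\xi);G_t]\ge a\sqrt\tau\qquad\text{for }t\text{ near }T. \tag{8.4}$$

**Step 4. A better distribution.** Put

$$\xi_t=B_t1_{G_t}+f_t(\xi)1_{G_t^c}\in\mathcal C(x),\qquad q_t=f_t(q)+a\sqrt\tau\,1_{\{q>k_1\}}.$$

We claim that $E[\xi_t\wedge k]\ge\int(q_t\wedge k)$ for all $k$, when $t$ is near $T$.

For $k\le z+4h$, we have $q_t\wedge k=q\wedge k$ and $f_t(\xi)\wedge k=\xi\wedge k$. The claim then follows from (6.1) and (6.2).

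For larger $k$, we use (6.2), (8.4) and the concavity of $f_t\wedge k$:

$$E[\xi_t\wedge k]\ge E[f_t(\xi)\wedge k]+a\sqrt\tau\ge\int(f_t(q)\wedge k)+a\sqrt\tau\ge\int(q_t\wedge k).$$

Hence $q_t\in\mathcal Q(x)$, by Proposition 4.2.

For $0\le y'\le y$ we have $y^\alpha-(y')^\alpha\le y^{\alpha-1}(y-y')$. Assumption 8.2(b), the bound (8.3) and Fatou's lemma therefore yield

$$\liminf_{t\uparrow T}\frac{J(q_t)-J(q)}{\sqrt\tau}\ge a\int_{\{k_1<q\le k_2\}}\partial_yv(u,q(u))\,du-\frac{C_\varepsilon}{\alpha}\int_{\{q>k_2\}}\psi\,q^{\alpha+p-1}du.$$

As $k_2\to\infty$, the first integral increases to a positive limit. The second tends to zero, by (8.1) and the choice of $p$. For large $k_2$, this contradicts the maximality of $q$. □

## 9. A dual problem

Let $V_\lambda(x)$ be the supremum of $J(q)$ subject to the single constraint $\Pi(q,H_\lambda(T))\le x$, over those $q$ for which $v^-(u,q(u))$ is integrable. By Dybvig's formula, this is the value of the unconstrained problem in the auxiliary market $\lambda$.

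The next result extends the minimality property of CK, at the level of values. It covers rank-dependent utility with a concave utility function and a probability weighting of any shape that Assumption 8.2 permits.

**9.1 Theorem.** *Under (P) and Assumption 8.2, suppose that $v(u,\cdot)$ is concave for each $u$. Then*

$$V(x)=\inf_{\lambda\in\mathcal D}V_\lambda(x).$$

*Proof.* Clearly $V\le V_\lambda$. Let $\ell<\inf_\lambda V_\lambda(x)$ be real, and let $\varepsilon\in(0,1)$. The set

$$A=\{q:\ \Pi(q,H_0(T))\le x/\varepsilon,\ J(q)\ge\ell\}$$

is convex. It is compact by Step 1 of the preceding proof.

Given $H\in\mathcal H$, there is a $q$ with $J(q)\ge\ell$ and

$$\Pi\big(q,(1-\varepsilon)H+\varepsilon H_0(T)\big)\le x.$$

By concavity of $\Pi(q,\cdot)$, this $q$ belongs to $A$ and satisfies $\Pi(q,H)\le x/(1-\varepsilon)$.

Lemma 3.2 now gives an element of $\mathcal Q(x/(1-\varepsilon))$ with $J\ge\ell$. Letting $\varepsilon\downarrow0$ along a convergent subsequence, we obtain such an element of $\mathcal Q(x)$. Theorem 8.3 completes the proof. □

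## 10. Examples

**10.1 Example.** *Incomplete markets.* Let $K=\mathbb R^m\times\{0\}$, as in Example 14.2 of CK. Give the remaining, fictitious stocks orthogonal volatilities and zero premia. Then (P) says that the maximal Sharpe ratio $\|\theta(t)\|$ has a positive lower limit at $T$.

If $\theta$ is continuous, this means simply that $\theta(T)\ne0$ a.s. Theorem 6.1(ii) thus covers a constant interest rate with a nondegenerate Ornstein–Uhlenbeck price of risk. It also covers Heston's model under the Feller condition, with a nonzero premium proportional to variance.

**10.2 Example.** *Limits on short sales.* Let $K=\prod_i[-a_i,\infty)$, with $a_i\ge0$. Condition (P) holds if the largest Sharpe ratio among the individual stocks has a positive lower limit at $T$.

**10.3 Example.** *Cumulative prospect theory.* Let $\ell\ge0$ be a reference point. Let $U_\pm$ be continuous, nondecreasing utilities of gains and losses, vanishing at zero. Let $w_\pm$ be absolutely continuous probability weightings. The criterion is $J$, with

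$$v(u,y)=U_+((y-\ell)^+)\,w_+'(1-u)-U_-((\ell-y)^+)\,w_-'(u).$$

Assume (P) and the following:

- $r$ and $\theta$ are bounded;
- $U_+$ is continuously differentiable for large $y$, with $0<U_+'(y)\le Cy^{\alpha-1}$;
- $w_+'>0$ a.e. and $w_+(u)\le Cu^\gamma$, where $0<\alpha<\gamma\le1$.

Assumption 8.2 then holds with $\kappa\in(\alpha,\gamma)$ and $\beta$ near $1$. An optimal portfolio therefore exists, however the coefficients depend on the past. Taking $\ell=0$ gives rank-dependent utility. Taking $w_\pm(u)=u$ gives non-concave expected utility.

**10.4 Example.** *The formula fails for bounded $K$.* Let $K$, $r$, $b$ and $\sigma$ be bounded. Let $F_\varepsilon$ put mass $\varepsilon$ at $1$ and the rest at $0$.

The constant claim $\varepsilon$ satisfies $\varepsilon\succeq F_\varepsilon$, so $\rho(F_\varepsilon)\le e^{\eta T}\varepsilon$. But every admissible $X$ has $E[X(T)^2]\le CX(0)^2$, so $c(F_\varepsilon)\ge\sqrt{\varepsilon/C}$.

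Thus, in markets with bounded coefficients satisfying Assumption 2.1, the identity $c=\rho$ holds for all bounded distributions *if and only if $K$ is unbounded*.

**10.5 Example.** *Without (P), the cost need not be attained.* Take $d=2$, $K=\mathbb R\times\{0\}$, $r=0$, and let $\sigma$ be the identity. Let $S$ be the first time that $W_2$ reaches $1$, and let $b(t)=(1_{\{t\ge S\}},0)^*$. The traded stock therefore carries a premium only after an unhedgeable signal.

With $\Phi$ the standard normal distribution function, put

$$\varphi(y,s)=\Phi\big(\Phi^{-1}(y\wedge1)+\sqrt s\big).$$

Starting from wealth $y$ at time $S\wedge T$, the largest possible conditional mean of $X(T)\wedge1$ is $\varphi(y,(T-S)^+)$. This is the Neyman–Pearson solution of the goal problem [Kulldorff (1993)].

Fix $x\in(0,1)$ and let $a=E\varphi(x,(T-S)^+)$. Holding the bond until $S$, and then following this solution, gives a $[0,1]$-valued claim with mean $a$. Hence $\rho(F_a)\le x$, with $F_a$ as in Example 10.4. By scaling and Theorem 6.1(i), wealth $1$ can be reached from $x$ with any probability less than $a$.

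Now let $X$ be any admissible process starting from $x$. Conditionally on the whole path of $W_2$, the process $X(\cdot\wedge S)$ is a supermartingale. Jensen's inequality gives

$$E[X(T)\wedge1]\le a.$$

By strict concavity, equality forces $X(S)=x$ on $\{S<T\}$. The supermartingale property then gives $X(t)=x$ on $\{t\le S<T\}$.

For $t<T$, we have $P[S<T|\mathcal F_t]>0$ on $\{S>t\}$. So equality forces $X(t)=x$ on all of $\{S>t\}$. Consequently $X(T)=x$ on $\{S\ge T\}$, an event of positive probability. In every case, therefore, $P[X(T)\ge1]<a$.

It follows that $c(F_a)=x$ is not attained, and that the problem of maximizing $P[X(T)\ge1]$ has no solution. This happens in a frictionless market with bounded coefficients.

## 11. Scope of the results

We do not know whether the moment assumption in Theorem 6.1 can be removed. Theorem 8.3 avoids it only for optimal distributions. We do not claim that the infimum in Theorem 9.1 is attained.

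Intermediate consumption, negative wealth and random reference points are not treated. For bounded $K$, Example 10.4 shows that a different description of the attainable distributions is needed.

## APPENDIX

*Proof of Proposition 3.1.* We recall the standard argument, since our coefficients are not assumed bounded. The bound on $EH$ follows from $r+\delta(\lambda)\ge-\eta$.

For convexity, let $\bar H=aH_{\lambda_1}+(1-a)H_{\lambda_2}$. Put $w=aH_{\lambda_1}/\bar H$ and $\lambda=w\lambda_1+(1-w)\lambda_2$. By Itô's rule and the convexity of $\delta$,

$$\bar H(T)=H_\lambda(T)\exp\Big\{-\int_0^T\big[w\delta(\lambda_1)+(1-w)\delta(\lambda_2)-\delta(\lambda)\big]dt\Big\}\le H_\lambda(T).$$

For admissible $X$, the drift of $H_\lambda X$ is $-H_\lambda X(\delta(\lambda)+\pi^*\lambda)\le0$. This gives the supermartingale property, and the necessity of the budget constraints.

Conversely, suppose that $\xi$ satisfies these constraints. Put

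$$Y(t)=\operatorname*{ess\,sup}_{\lambda\in\mathcal D}\frac{E[H_\lambda(T)\xi|\mathcal F_t]}{H_\lambda(t)}.$$

The class $\mathcal D$ is stable under pasting, so every $H_\lambda Y$ is a supermartingale. Passing to right limits on $[0,T)$, we may take $Y$ right-continuous, with $Y(0)\le x$ and $Y(T)=\xi$.

The Doob–Meyer decomposition of $H_0Y$ and martingale representation give

$$dY=rY\,dt+\phi^*\sigma(dW+\theta\,dt)-dA,$$

with $A$ nondecreasing. The finite-variation part of $H_\lambda Y$ has differential

$$-H_\lambda\big[dA+(Y\delta(\lambda)+\phi^*\lambda)\,dt\big],$$

which must be nonpositive.

Fix a vector $\nu$ with $\delta(\nu)<\infty$. Take $\lambda=n\nu$ on the set where $Y\delta(\nu)+\phi^*\nu<0$ and $\|\sigma^{-1}\|\le j$, and $\lambda=0$ elsewhere. Letting $n\to\infty$ and then $j\to\infty$ shows that $Y\delta(\nu)+\phi^*\nu\ge0$ almost everywhere.

Countably many of the half-spaces $\{\pi:\delta(\nu)+\pi^*\nu\ge0\}$ determine $K$. Hence $\phi/Y\in K$ where $Y>0$. Also $\phi=0$ where $Y=0$, since $Y$ is absorbed at zero.

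Finally, invest $x-Y(0)$ and the increments of $A$ in the bond. This gives a self-financing process $X\ge Y$ with the same stock holdings. It is admissible because $K$ is convex and contains $0$. □

*Proof of Lemma 3.2.* Let $0<c<\min_A\sup_{\mathcal H}f$. By compactness, there are $H_1,\dots,H_n$ with $\max_if(a,H_i)>c$ for all $a\in A$.

Consider the vectors in $\mathbb R^n$ that dominate $(f(a,H_i))_{i\le n}$ for some $a$. They form a convex set disjoint from $(-\infty,c)^n$. Separation gives probability weights $w_i$ such that $\sum_iw_if(a,H_i)\ge c$ whenever all the $f(a,H_i)$ are finite.

Since $f\ge0$, the positive weights $w_i'=(1-\varepsilon)w_i+\varepsilon/n$ satisfy

$$f\Big(a,\sum_iw_i'H_i\Big)\ge\sum_iw_i'f(a,H_i)\ge(1-\varepsilon)c\qquad\text{for every }a\in A.$$

This proves the nontrivial inequality. □
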